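\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill$\Box$\medskip}
\newcommand{\sh}[1]{\langle #1\rangle}
\newcommand{\LS}{\mathsf{L}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\PT}{\mathsf{P}}

\title{Limits of Consistent Query Answering without Repairs:\\
A Dichotomy for Null-Free Tables\\ and an NL-Complete Case with Nulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far the polynomial algorithms of Laurent and Spyratos for consistent query answering without repairs can be improved in space and in parallel time. We attach to every fixed set of functional dependencies a finite graph, its {\em feedback graph}, and we show that this graph settles the question for null-free tables.

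\noindent We prove that: (a) if the graph is acyclic, then truth, consistency and all four kinds of consistent answer are computable in logarithmic space on null-free tables; (b) otherwise truth, consistency and three of the four kinds of answer are $\PT$-complete, already on such tables; (c) with no complexity assumption, monotone formulas explaining a true tuple of a null-free table have quasi-polynomial size in the first case and can require size $2^{n^{\Omega(1)}}$ in the second; and (d) with arbitrary nulls the dichotomy still holds for key dependencies, but there is a set of five dependencies for which the problem is $\NL$-complete.
\end{abstract}

\section{Introduction}\label{sec:intro}
A table assembled from several sources often violates its functional dependencies. The classical way to query it is to keep the answers that hold in all its repairs \cite{ABC}. Laurent and Spyratos \cite{LS} proposed a semantics that needs no repairs. Every cell holds a set of values, and whenever two rows have a common value under each attribute of $X$, a dependency $X\to A$ makes them pool their $A$-values. The resulting sets determine which tuples are true and which are consistent, as well as four kinds of consistent answer to a query. The m-Chase algorithm of \cite{LS} computes these sets in polynomial time.

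However, a polynomial bound does not tell us whether the work can be spread over many processors, or done in little space. To see the difficulty, consider the following table, with dependencies $Dept\,Role\to Emp$ and $Emp\to Dept$.
\begin{center}{\footnotesize
\begin{tabular}{c|ccc}
$T$&$Dept$&$Role$&$Emp$\\ \hline
1&$d_1$&$r_1$&$e_1$\\
2&$d_2$&$r_2$&$e_1$\\
3&$d_1$&$r_2$&$e_2$\\
4&$d_3$&$r_3$&$e_2$\\
5&$d_2$&$r_3$&$e_3$
\end{tabular}}
\end{center}
Row 2 receives $d_1$ from row 1. It then shares $d_1r_2$ with row 3, so these two rows pool their employees. This lets $d_2$ travel to row 4, and only then does row 4 conflict with row 5, making $e_3$ inconsistent. Each conflict waits for the previous one. We show that these two dependencies can simulate any Horn inference, and we determine all sets of dependencies that can do so without the help of nulls.

Our results, each for a fixed set of dependencies, are the following.
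\begin{enumerate}
\item On null-free tables the semantics is computable in logarithmic space ($\LS$) if the feedback graph is acyclic, and is $\PT$-complete otherwise (Theorem~\ref{th:main}). The lower bound covers truth, consistency, and the weakly consistent, consistent and strongly consistent answers. It remains valid when nulls are allowed, and it excludes efficient parallel algorithms unless $\mathsf{NC}=\PT$.
\item On null-free tables the same graph decides, unconditionally, whether the monotone formulas that explain true tuples have quasi-polynomial size or can require size $2^{n^{\Omega(1)}}$ (Theorem~\ref{th:lineage}).
\item For key dependencies we obtain a dichotomy on tables with arbitrary nulls. The semantics is in $\LS$ if every key has at most one attribute outside the intersection of all keys, and is $\PT$-complete otherwise (Theorem~\ref{th:keys}).
\item Nulls are a second, independent cause of hardness. We give two sets of dependencies that are in $\LS$ without nulls, and become $\NL$-complete and $\PT$-complete with nulls (Theorem~\ref{th:nulls}).
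\end{enumerate}
We do not classify all sets of dependencies on tables with arbitrary nulls, and we prove no lower bound for the max-strongly consistent answer.

The paper proceeds as follows. In Section~\ref{sec:sem} we restate the semantics in terms of distances and define the feedback graph; in Sections~\ref{sec:upper} and~\ref{sec:lower} we treat acyclic and cyclic graphs; in Section~\ref{sec:nulls} we turn to nulls; in Section~\ref{sec:related} we discuss earlier work; and in Section~\ref{sec:concl} we list the questions that remain. Two technical proofs are given in the appendices.

\section{The Semantics in Terms of Distances}\label{sec:sem}
In this section we recall the semantics of \cite{LS}, we describe it for null-free tables by one distance per attribute, and we state the main theorem.

\subsection{Terminology and Notation}
We fix a universe $U$ and a set $FD$ of dependencies $X\to A$, with $X\neq\emptyset$ and $A\notin X$. Complexity is measured in the size of the table, and reductions use logarithmic space. We use freely that undirected connectivity is in $\LS$ \cite{Reingold}, and that $\NL$ is closed under complement \cite{Imm,Sze}.

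A table $T$ is a finite family of rows, that is, of partial tuples over $U$. It is {\em null-free} if every row is defined on all of $U$. The semantics of \cite{LS} is an interpretation $I^*$ that maps each constant to a set of row identifiers. We read it row by row, writing $\sigma_r(A)$ for the set of $A$-values $a$ with $id(r)\in I^*(a)$. Rows $r$ and $s$ {\em meet} on $X$ if $\sigma_r(B)\cap\sigma_s(B)\neq\emptyset$ for every $B$ in $X$. In this notation, $(\sigma_r)$ is the least family such that $r.A\in\sigma_r(A)$ whenever $r.A$ is defined, and
\begin{equation}\tag{$*$}
\text{if $X\to A$ is in $FD$ and $r,s$ meet on $X$, then $\sigma_r(A)=\sigma_s(A)$.}
\end{equation}
Repeating a row does not change these sets, so we allow repetitions.

We write $t\sqsubseteq\sigma_r$ if $t.A\in\sigma_r(A)$ for every $A$ in the schema of $t$. A tuple $t$ is {\em true} if $t\sqsubseteq\sigma_r$ for some row $r$. It is {\em inconsistent} if, for some such $r$ and some $A$ in the schema of $t$, we have $|\sigma_r(A)|\geq2$. Otherwise it is {\em consistent}. For the query {\tt select $X$ from $T$}, the weakly consistent, consistent and strongly consistent answers all equal the set of true and consistent tuples over $X$.

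We say that {\em the semantics is in} $\LS$ (or in $\NL$) if the relation $a\in\sigma_r(A)$ is. Truth, consistency and the four answers of \cite{LS} to a fixed query are first-order definable from this relation and from the comparisons in the query, which we assume to be in $\LS$. They then belong to the same class. All of them are always in $\PT$.

\subsection{Profiles and Models}
A {\em source} is an attribute that is the right-hand side of no dependency. Let $X^+$ be the usual closure of $X$. Let $X^\circ$ consist of the sources in $X$ and of all $A$ such that $FD$ contains some $Y\to A$ with $Y\subseteq X^+$. Intuitively, null-free rows that meet on $X$ also meet on $X^+$, and hold equal sets on $X^\circ$. We put
\[
\sh A=A^\circ\ \text{ if $A$ is a source,}\qquad
\sh A=\bigcap_{W\to A\in FD}W^\circ\ \text{ otherwise.}
\]
Clearly $A\in\sh A$. As $Y\subseteq X^+$ implies $Y^\circ\subseteq X^\circ$, we have $\sh B\subseteq X^\circ$ for every $B$ in $X^\circ$. Hence $\sh B\subseteq\sh A$ for every $B$ in $\sh A$. The {\em class} of $A$ is $[A]=\{B\mid\sh B=\sh A\}$, and we write $J_A=\sh A\setminus[A]$.

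\begin{definition}
A {\em profile} is a function $p:U\to\{0,1,2\}$. It is {\em admissible} if:
\begin{itemize}
\item[\sf P1] $p(A)=0$ whenever $X\to A$ is in $FD$ and $p\leq1$ on $X$;
\item[\sf P2] $p(A)\neq1$ for every source $A$;
\item[\sf P3] $p=0$ on $\sh A$ whenever $p(A)=0$.
\end{itemize}
A {\em model} is a finite set of points with a pseudometric $d_A$ for each $A$ in $U$, such that $d(u,v)=(d_A(u,v))_{A\in U}$ is an admissible profile for all $u,v$. Points $u$ and $v$ are {\em tied on $A$} if $d_A(u,v)=0$.\hfill$\Box$
\end{definition}
We order profiles and models pointwise. We write $p\oplus q$ for $\min(2,p+q)$, and $p|S$ for the profile equal to $p$ on $S$ and to $2$ elsewhere. A set $S$ is {\em flat} if $0|S$ is admissible. The following facts are immediate from the definitions, and we use them without further mention.
\begin{itemize}
\item Let $\kappa_X$ be $0$ on $X^\circ$, $1$ on $X^+\setminus X^\circ$ and $2$ elsewhere. It is admissible. Every profile that satisfies {\sf P1} and {\sf P2} and is at most $1$ on $X$ lies below $\kappa_X$.
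\item If $p$ and $q$ are admissible, so are $\max(p,q)$ and $p\oplus q$. Thus the zero set of $p$ is flat (consider $p\oplus p$), intersections of flat sets are flat, every $\sh A$ is flat, and $p|S$ is admissible when $S$ is flat.
\item A pseudometric with values in $\{0,1,2\}$ amounts to a partition into blocks, with an arbitrary distance $1$ or $2$ for each pair of distinct blocks.
\item Models are closed under pointwise maximum and under pulling back along maps. In particular, every set of upper bounds on distances has a greatest model.
\end{itemize}
A {\em model of $T$} is a model on the rows of $T$ such that $d_A(r,s)\leq1$ whenever $r.A=s.A$.

\begin{lemma}\label{lem:dist}
Let $T$ be null-free and let $d^*$ be its greatest model. Then $\sigma_r(A)=\{s.A\mid d^*_A(r,s)=0\}$. Moreover, $d_A^*(r,s)\leq1$ if and only if $r$ and $s$ meet on $A$.
\end{lemma}
\begin{proof}
Let $\tau_r(A)=\{s.A\mid d^*_A(r,s)=0\}$. If $\tau_r(A)$ and $\tau_s(A)$ intersect, then $d^*_A(r,s)\leq1$. By {\sf P1}, the family $\tau$ satisfies $(*)$, and so $\sigma\subseteq\tau$.

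Conversely, call $r$ and $s$ {\em linked} on a source $A$ if $r.A=s.A$. Call them linked on any other attribute $A$ if they are joined by a sequence of rows in which consecutive rows meet on the left-hand side of a dependency for $A$. Rows linked on $A$ have the same nonempty $A$-set. Let $d_A$ be $0$ for linked rows, $1$ for other rows that meet on $A$, and $2$ otherwise. These are pseudometrics satisfying {\sf P1} and {\sf P2}. Hence rows that meet on a set $W$ are linked on all of $W^\circ$, and {\sf P3} follows by transitivity. So $d$ is a model of $T$, and $d\leq d^*$. Thus rows tied in $d^*$ are linked, which gives $\tau\subseteq\sigma$, and rows with $d^*_A\leq1$ meet on $A$.
\end{proof}

\subsection{The Feedback Graph}
Suppose that two points $x,y$, already tied on $J_A$, become tied on $A$. A third point may have profile $p$ with $x$ and profile $h$ with $y$. These profiles are now combined, and the combination may force a tie that neither contained.

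\begin{definition}\label{def:graph}
The {\em feedback graph} of $FD$ has the classes as vertices. It has an edge from $[A]$ to $[C]$ if there are admissible profiles $p$ and $h$ such that:
\begin{enumerate}
\item $h=2$ outside $\sh A$, and $p=h$ on $J_A$;
\item $p(C)>0$ and $h(C)>0$;
\item every admissible profile below both $p$ and $h$ is $0$ at $C$.
\end{enumerate}
Loops count as cycles.\hfill$\Box$
\end{definition}
Let $X$ be the set on which $\min(p,h)\leq1$. The greatest admissible profile below $p$ and $h$ is $\min(p,h,\kappa_X)$. So, given item 2, item 3 just says that $C\in X^\circ$. In particular, no edge enters the class of a source.

\begin{example}\label{ex:graph}{\rm
The dependencies of the introduction have the form $\{AB\to C,\,C\to A\}$, for which $\sh A=\{A\}$. Listing values in the order $A,B,C$, take $p=(2,0,2)$ and $h=(1,2,2)$. Then $X=AB$ and $A\in X^\circ$, so there is a loop at $[A]$.

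Now add an attribute $A'$ with $A\to A'$ and $A'\to A$. The classes are $\{A,A'\}$, $\{B\}$ and $\{C\}$, and $J_C=\{A,A',B\}$. An admissible profile that is at most $1$ at $A$, $A'$ or $C$ is $0$ at $A$, so no edge enters $[A]$. If $p=h$ on $J_C$ and $C\in X^\circ$, then both profiles are $0$ on $AB$, and so at $C$. Hence there is no loop at $[C]$, and the graph is acyclic. The loop disappears because meeting on $A$ has become transitive.\hfill$\Box$}
\end{example}

\begin{theorem}\label{th:main}
Let $FD$ be fixed, and consider null-free tables.
\begin{enumerate}
\item If the feedback graph is acyclic, then the semantics is in $\LS$.
\item Otherwise, deciding whether a tuple is true is $\PT$-complete. Moreover, for some attribute $C$, deciding whether a $C$-value is consistent is $\PT$-complete. So is membership in the weakly consistent, consistent and strongly consistent answers to {\tt select $C$ from $T$}.
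\end{enumerate}
\end{theorem}

\section{Acyclic Feedback Graphs}\label{sec:upper}
In this section we prove Theorem~\ref{th:main}(1). We compute $d^*$ one class at a time, in a topological order of the feedback graph, with one connectivity computation per class.

Let $[C]$ be the current class, and let $Z$ be the union of the earlier classes, on which $d^*$ is known. Put $e(r,r)=0$. For $r\neq s$, let $e(r,s)$ be the greatest admissible profile that lies below $d^*(r,s)|Z$ and is at most $1$ wherever $r$ and $s$ have the same value. Then $d^*\leq e$, with equality on $Z$.

\begin{lemma}\label{lem:stage}
Two rows are tied on $C$ in $d^*$ if and only if they are connected in the graph formed by the pairs with $e_C=0$.
\end{lemma}
\begin{proof}
Connected rows are tied, since $d^*\leq e$. For the converse we lower $e$ to $d^*$ step by step. We show that the components of the graph never change.

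While some $e_A$ violates the triangle inequality, choose such an $A$ with $\sh A$ minimal. There are rows $u,v,w$ with $e_A(u,v)=0$ and $e_A(v,w)<e_A(u,w)$. Let $p=e(u,w)$ and $h=e(v,w)|\sh A$. For $B$ in $J_A$, the function $e_B$ is a pseudometric and $e_B(u,v)=0$. Hence $p=h$ on $J_A$. Replace $e(u,w)$ and $e(w,u)$ by the greatest admissible profile below $p$ and $h$.

As $u$ and $v$ are tied on $\sh A$ in $d^*$, we have $d^*(u,w)\leq h$. So $d^*\leq e$ is preserved, and $e$ remains equal to $d^*$ on $Z$. In particular $A\notin Z$, so there is no edge from $[A]$ to $[C]$. If the step lowers $e_C(u,w)$ to $0$, Definition~\ref{def:graph} therefore gives $h(C)=0$. Then $C\in\sh A$ and $e_C(u,v)=e_C(v,w)=0$, so $u$ and $w$ were already connected.

Every step lowers $e$, so the process ends. It ends in a model of $T$ that lies above $d^*$, which must be $d^*$.
\end{proof}

Lemma~\ref{lem:stage} gives the ties on all attributes of $[C]$. Lemma~\ref{lem:dist} then gives the sets $\sigma_r$ and the distances on these attributes. Each stage uses logarithmic space, and there are at most $|U|$ stages. This proves Theorem~\ref{th:main}(1).

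\section{Cyclic Feedback Graphs}\label{sec:lower}
In this section we assume that the feedback graph has a cycle. We turn the cycle into a gadget that passes a tie from one pair of points to another, and we use copies of the gadget to simulate Horn rules.

\subsection{From Edges to Triggers}
An {\em $A$-pair} of a model is a pair $(x,y)$ that is tied on $J_A$ but not on $A$. Its {\em type} is $d(x,y)|\sh A$. Accordingly, an {\em $A$-type} is an admissible profile with zero set $J_A$ that equals $2$ outside $\sh A$. We call $A$ {\em irreducible} if an $A$-type exists, that is, if $J_A$ is flat.

To {\em tie} $x$ and $y$ on $A$ is to pass to the greatest model that lies below the current one and has $d_A(x,y)=0$. This can be done in steps, each of which ties a $B$-pair on $B$. Indeed, it suffices to choose each time, among the attributes $B$ of $\sh A$ on which $x$ and $y$ are not yet tied, one with $\sh B$ minimal.

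\begin{definition}
Let $A$ and $C$ be irreducible. We say that $A$ {\em triggers} $C$ if some model has an $A$-pair $(x,y)$ and points $z,w$ that are not tied on $C$, but become so when $x$ and $y$ are tied on $A$. If $[A]=[C]$, we also require that $w$ is initially tied on $A$ to neither $x$ nor $y$.\hfill$\Box$
\end{definition}
This relation depends only on the classes of $A$ and $C$.

\begin{lemma}\label{lem:trigger}
The trigger relation on irreducible classes has a cycle, possibly a loop.
\end{lemma}
\begin{proof}
Take a cycle of the feedback graph, with edges from $[A_i]$ to $[A_{i+1}]$ witnessed by $p_i$ and $h_i$, the indices being cyclic. Let $S_{i+1}$ be the flat set $\{B\in\sh{A_{i+1}}\mid p_i(B)=0\}$, and let $D_i=\sh{A_i}\setminus S_i$. Then $S_i\subseteq J_{A_i}$ and $[A_i]\subseteq D_i$. An element $B$ of $D_i$ with $\sh B$ minimal is irreducible, because $J_B=\sh B\cap S_i$.

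Suppose that the lemma fails. Then some irreducible $B$ in $\bigcup_iD_i$ is triggered by no irreducible element of this union. We claim that $B\in D_{i+1}$ implies $h_i(B)=0$.

To prove the claim, consider four points $u,u',s,s'$ with
\[
d(u,s)=p_i,\quad d(u',s')=h_i,\quad d(u,u')=d(s,s')=0|S_i,\quad d(u,s')=d(u',s)=p_i|S_i.
\]
They form a model, since $p_i=h_i$ on $S_i$. Tie $u,u'$ and then $s,s'$ on $A_i$, in steps as described above. Each step ties a $B'$-pair, for some irreducible $B'$ in $D_i$. At the end $d(u,s)$ lies below $p_i$ and $h_i$, so $u$ and $s$ are tied on $A_{i+1}$, and hence on $B$. If $h_i(B)>0$, then initially no point of $\{u,u'\}$ is tied on $B$ to a point of $\{s,s'\}$. The first step that creates such a tie acts on one of these two pairs. Taking $w$ in the other pair, we see that the attribute $B'$ of that step triggers $B$. This contradiction proves the claim.

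So if $B\in D_{i+1}$, then $h_i(B)=0<p_i(B)$. By item 1 of Definition~\ref{def:graph}, this forces $B\in[A_i]\subseteq D_i$. Going round the cycle, we obtain $B\in[A_i]$ and $h_i(B)=0$ for every $i$. But then $h_i(A_{i+1})=0$, contrary to item 2 of that definition.
\end{proof}

\subsection{Wires and Probes}
We need two ways of building models. The first one duplicates a block.

\begin{lemma}[Splitting]\label{lem:split}
Let $w$ be a point of a model and let $\theta$ be a $C$-type. Add a disjoint copy $v'$ of every point $v$, and put $d(u',v')=d(u,v)$. Put $d(u,v')=\theta$ if both $u$ and $v$ are tied on $C$ to $w$, and $d(u,v')=d(u,v)|\sh C$ otherwise. The result is a model.
\end{lemma}
\begin{proof}
All profiles are admissible, so it remains to check the pseudometrics. Outside $\sh C$, the two copies are at distance $2$. On $J_C$, every $v'$ is added to the block of $v$. On $[C]$ the same happens, except that the block of $w$ is replaced by two blocks at positive distance.
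\end{proof}

After splitting, $(w,w')$ has type $\theta$, and every $v$ that is not tied on $C$ to $w$ is tied on $C$ to $v'$.

The second construction glues models together. Fix an irreducible $A$ and a flat set $S\subseteq J_A$. A {\em hub} is a finite set with an $A$-type as the profile of each pair of distinct points. Every hub is a model. A {\em piece} is a model with one or two distinguished $A$-pairs, its {\em ports}. If there are two ports, we require that $d(x,z)|\sh A=0|S$ whenever $x$ and $z$ lie in different ports. Hubs and pieces are called {\em parts}.

\begin{lemma}[Gluing]\label{lem:glue}
Take disjoint parts, and attach each port to a pair of the same type in a hub. Assume that the two ports of a piece go to different hubs, and that no two pieces join the same two hubs. For $B\notin\sh A$, keep $d_B$ within each part and put different parts at distance $2$. For $B\in\sh A$, let $d_B$ be the length of a shortest path, truncated at $2$, where:
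\begin{itemize}
\item a step within a part has its given length;
\item a step between a port point and its hub point has length $0$;
\item if $B\in S$, a step between any two hub points has length $0$.
\end{itemize}
The result is a model, and the distances within each part are unchanged.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:glue}.
\end{proof}

When every piece has only one port, we take $S=J_A$.

Let $\theta$ be an $A$-type and $\theta'$ a $C$-type. A {\em relay} from $\theta$ to $\theta'$ is a model with an {\em input} pair of type $\theta$ and an {\em output} pair of type $\theta'$, such that tying the input on $A$ ties the output on $C$. Relays can be composed: we attach the output of the first and the input of the second to a two-point hub, and apply Lemma~\ref{lem:glue}.

\begin{lemma}\label{lem:wire}
There are an irreducible $A$, an $A$-type $\theta$, a flat set $S\subseteq J_A$ and a relay from $\theta$ to $\theta$ in which $d(x,z)|\sh A=0|S$ for every input point $x$ and output point $z$.
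\end{lemma}
\begin{proof}
We first find a relay from some $A$-type to itself that is {\em separated}, meaning that no input point is tied on $A$ to an output point. By Lemma~\ref{lem:trigger}, there are two cases.

\smallskip\noindent
{\bf 1.} Some $A$ triggers itself, with witnesses $x,y,z,w$. Split $w$, using the type of $(x,y)$. None of $x,y,z$ is tied on $A$ to $w$, so each of them is tied on $A$ to its copy. Tying $(x,y)$ therefore ties $(x',y')$, then $(z,w)$ and $(z',w')$, and so $(w,w')$. We obtain a separated relay with input $(x,y)$ and output $(w,w')$.

\smallskip\noindent
{\bf 2.} There is a trigger cycle through distinct classes $[A_0],\dots,[A_{k-1}]$, with $k\geq2$. Number them so that $|\sh{A_0}|$ is largest. Then $A_0\notin\sh{A_1}$. Choose a minimal $A_i$-type $\theta_i$ for each $i$. By minimality, when a model is lowered, a pair of type $\theta_i$ either keeps its type or becomes tied on $A_i$.

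Let $x,y,z,w$ witness that $A_i$ triggers $A_{i+1}$. Attach $(x,y)$ to the pair $(x_0,y_0)$ of a hub $\{x_0,v,y_0\}$ in which $(x_0,v)$ and $(v,y_0)$ have type $\theta_i$. Then split $w$ using $\theta_{i+1}$. Now tie on $A_i$, one after the other, the pairs $(x_0,v)$, $(v,y_0)$ and their two copies. At the end $(w,w')$ is tied on $A_{i+1}$. Consider the model just before the step at which this happens. In it, the pair about to be tied has type $\theta_i$, and $(w,w')$ has type $\theta_{i+1}$. This model is a relay from $\theta_i$ to $\theta_{i+1}$.

Compose the first of these relays with the composition of all the others. The result is a relay from $\theta_0$ to $\theta_0$. It is separated, because $A_0\notin\sh{A_1}$.

\smallskip
In both cases, compose the separated relay with a copy of itself. On $[A]$, a path from the new input to the new output has length at least $1$ in each copy, so the distance is $2$. On $J_A$, all input--output pairs of one copy have the same distances, given by an admissible profile $p=d(x,z)|J_A$. The new distances are given by $p\oplus p=0|S$, where $S$ is the zero set of $p$.
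\end{proof}

We fix $A$, $\theta$ and $S$ as in Lemma~\ref{lem:wire}, and we call its relay the {\em wire}. The wire is a piece with two ports. To observe a tie from outside, we need one more gadget, the {\em probe}.

\begin{lemma}\label{lem:probe}
There are a dependency $Y\to C$, a partition $Y=Y_1\cup Y_2$ with $Y_2\subseteq\sh A$, and a model on three points $x,y,s$ such that: $(x,y)$ has type $\theta$; $d(x,s)\leq1$ on $Y_1$; $d(y,s)\leq1$ on $Y_2$; and $s$ is tied on $C$ to neither $x$ nor $y$.
\end{lemma}
\begin{proof}
Let $(x,y)$ be the input of the wire. For $B$ in $[A]$ put
\[
d'_B(u,v)=\min\{d_B(u,v),\ d_B(u,x)+d_B(y,v),\ d_B(u,y)+d_B(x,v)\},
\]
and put $d'_B=d_B$ for all other $B$. These are pseudometrics in which the input is tied on $A$ and the output is not. Hence they do not form a model, and some $d'(u,s)$ is not admissible. This profile differs from $d(u,s)$, so one of $u,s$ is tied on $A$ to one of $x,y$. By symmetry, let $u$ be tied to $x$.

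Then $d'(u,s)=\min(p,h)$, where $p=d(u,s)$ and $h=d(y,s)|\sh A$. A minimum of admissible profiles satisfies {\sf P2} and {\sf P3}. So there is a dependency $Y\to C$ with $\min(p,h)\leq1$ on $Y$ and $p(C),h(C)>0$. Let $Y_1=\{B\in Y\mid p(B)\leq1\}$. On three new points $x,y,s$, give the pairs $(x,y)$, $(x,s)$ and $(y,s)$ the profiles $\theta$, $p$ and $h$. On $\sh A$ these are the distances among $u,y,s$ in the wire. Outside $\sh A$, the point $y$ is at distance $2$ from the other two. So the three points form a model.
\end{proof}

\subsection{The Reduction}\label{sec:reduction}
A {\em network} is a finite set of points with constraints of two forms: {\em ties} $d_B(u,v)=0$ and {\em bounds} $d_B(u,v)\leq1$. A model of the network is a model on its points that satisfies the constraints. Equal values in a table impose only bounds, but the following lemma shows that ties can be imposed as well.

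\begin{lemma}\label{lem:table}
From a network one can compute, in logarithmic space, a null-free table $T$ with a row $r_v$ for each point $v$, such that:
\begin{enumerate}
\item every model of $T$ induces a model of the network on the rows $r_v$;
\item every model of the network extends to a model of $T$.
\end{enumerate}
Moreover, suppose that $C$ is not a source, and that the point $s$ occurs in no tie and in no constraint on $C$. Then $r_s.C\neq r_v.C$ for all $v\neq s$. If $s$ is tied on $C$ to no other point in the model of item 2, then the rows tied on $C$ to $r_s$ in the extension are exactly those with $C$-value $r_s.C$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:table}.
\end{proof}

\noindent{\sc Proof of Theorem~\ref{th:main}(2).}
A {\em Horn system} consists of variables, some of which are axioms, and of rules $\gamma=(i,j\to k)$ with $i\neq j$. Deciding whether a given variable $g$ is derivable is $\PT$-complete \cite{JL}. (A rule with a single premise can be given a new axiom as its second premise.)

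A {\em line} from $(a,b)$ to $(a',b')$ consists of three copies of the wire, whose distances $0$ and $1$ are imposed as ties and bounds. Further ties on $A$ join, point by point, $(a,b)$ to the first input, each output to the next input, and the last output to $(a',b')$. In a model of these constraints, if $a,b$ are tied on $A$, then so are $a',b'$.

Our network has the {\em main points} $o$, $x_i$ for each variable $i$, and $x_\gamma$ for each rule $\gamma$. It contains:
\begin{itemize}
\item a tie on $A$ between $o$ and $x_i$ for each axiom $i$, and ties between all main points on the sources in $J_A$;
\item for each rule $\gamma=(i,j\to k)$, a line from $(x_i,x_j)$ to $(o,x_\gamma)$ and a line from $(x_i,x_j)$ to $(x_\gamma,x_k)$;
\item the points $x,y,s$ of the probe, with ties on $A$ from $x$ to $o$ and from $y$ to $x_g$, bounds on $Y_1$ between $x$ and $s$, and bounds on $Y_2$ between $y$ and $s$.
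\end{itemize}
Let $T$ be the table given by Lemma~\ref{lem:table}. Let $c=r_s.C$, and let $t$ be the row $r_x$ with its $C$-value replaced by $c$. If $t\sqsubseteq\sigma_r$, then $r$ meets $r_x$ on $Y$. Hence $t$ is true if and only if $c\in\sigma_{r_x}(C)$.

\smallskip
{\em Suppose that $g$ is derivable.} By induction on derivations, $x_i$ is tied on $A$ to $o$ for every derivable $i$, in every model of the network. So $x$ and $y$ are tied on $\sh A$, and $d(x,s)\leq1$ on all of $Y$. Thus $x$ and $s$ are tied on $C$. By Lemma~\ref{lem:dist}, the set $\sigma_{r_x}(C)$ contains the distinct values $r_x.C$ and $c$. Hence $t$ is true and $c$ is inconsistent.

\smallskip
{\em Suppose that $g$ is not derivable.} Call a rule {\em active} if both its premises are derivable. Map to $o$ the points $x_i$ with $i$ derivable and, for every active rule $\gamma$, the point $x_\gamma$ and both its lines. Make $o$ and the remaining main points into a hub in which all pairs have type $\theta$.

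For an inactive rule, each of $(x_i,x_j)$, $(o,x_\gamma)$ and $(x_\gamma,x_k)$ gives a pair of distinct points of this hub. Place a new two-point hub between consecutive wires of each of its lines. Each such line then forms a triangle of hubs, so no two wires join the same two hubs. Attach the probe to $(o,x_g)$, and apply Lemma~\ref{lem:glue}. Pulling back, we obtain a model of the network.

In this model $s$ is tied on $C$ to no other point, since every path leaving the probe passes through $x$ or $y$. Extend the model to $T$ by Lemma~\ref{lem:table}. The extension lies below $d^*$. So, in $d^*$, a row containing $c$ is tied on $C$ only to rows containing $c$. By Lemma~\ref{lem:dist}, $c$ is consistent and $t$ is false.

\smallskip
Finally, $c$ is always true, so it belongs to the three answers exactly when it is consistent. As $\PT$ is closed under complement, the theorem follows.\hfill$\Box$

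\subsection{The Size of Explanations}
One of the applications planned in \cite{LS} is to explain answers to the user. A standard explanation of a true tuple $t$ is its {\em lineage}. This is the monotone Boolean function, with one variable per row of $T$, that tells in which sub-tables $t$ is true. A {\em monotone formula} uses only $\wedge$ and $\vee$.

We use two published results. Raz and McKenzie \cite{RM} give $\eta>0$ and monotone functions $f_m$ of $m$ variables that have monotone circuits of polynomial size, but need monotone depth $\Omega(m^\eta)$. Wegener \cite{Weg} shows that a monotone formula of size $\ell$ has an equivalent monotone formula of depth $O(\log\ell)$.

\begin{theorem}\label{th:lineage}
Let $FD$ be fixed, and consider null-free tables with $n$ rows. If the feedback graph is acyclic, every lineage has a monotone formula of size $n^{O(\log n)}$. Otherwise there is $\varepsilon>0$ such that, for infinitely many $n$, some lineage requires monotone formulas of size at least $2^{n^\varepsilon}$.
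\end{theorem}
\begin{proof}
Run the algorithm of Section~\ref{sec:upper} on a variable sub-table. Represent distances by the predicates ``$r$ and $s$ are present and $d_B(r,s)\leq k$''. Each stage applies monotone functions of constant arity, a transitive closure, and disjunctions over pairs of rows. By repeated squaring, the lineage has monotone depth $O(\log^2n)$, which gives the upper bound.

For the lower bound, write a circuit for $f_m$ as a Horn system with two axioms $\top,\top'$, rules for the gates, and a rule $(\top,\top'\to i)$ for each input $i$. Build $T$ and $t$ as in Section~\ref{sec:reduction}, so that $n$ is polynomial in $m$. Given an assignment, take the lines of the rules of its false inputs. Delete the rows of all points of these lines, including the inner points of their chains (see Appendix~\ref{app:table}).

What remains is the table of the Horn system without those rules, up to two differences that have no effect. First, a main point may keep variant rows whose new constant now belongs to no other point. Second, source values were assigned in the larger network. But a line has a model in which its ends are distinct points of a hub. So it connects main points only on sources in $J_A$, on which they are connected anyway.

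Hence $t$ is true in the sub-table exactly when $f_m$ is $1$. Substituting $1$ or an input variable for each row thus turns the lineage into $f_m$. (If repeated rows are identified, we substitute disjunctions, which adds depth $O(\log n)$.) The two cited results give the bound.
\end{proof}

\section{Tables with Nulls}\label{sec:nulls}
In this section we allow nulls. Two empty cells do not meet, even when a dependency makes their sets equal, and this changes the problem. We first show what carries over, and then what does not.

\subsection{Consequences of the Dichotomy}
\begin{proposition}\label{prop:nulls}
Let $FD$ be fixed.
\begin{enumerate}
\item Theorem~\ref{th:main} holds for tables whose nulls occur only under sources and under attributes that belong to no left-hand side.
\item If, for some $V\subseteq U$, the dependencies contained in $V$ have a cyclic feedback graph over $V$, then truth and consistency are $\PT$-complete on tables with nulls.
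\item If the graph with an edge from $B$ to $A$ for each $X\to A$ in $FD$ and each $B\in X$ is acyclic, then the semantics is in $\LS$ on tables with nulls.
\end{enumerate}
\end{proposition}
\begin{proof}
{\bf 1.} Replace the nulls by distinct new constants, and erase these constants from the result. Under a source, a new constant meets no other row. Under the other attributes concerned, meeting is never tested.

\noindent{\bf 2.} Use tables whose rows are defined exactly on $V$.

\noindent{\bf 3.} Treat the attributes in topological order. Join two rows if they meet on the left-hand side of a dependency for $A$. Then $\sigma_r(A)$ is the set of $A$-values in the component of $r$.
\end{proof}

For instance, the second set of Example~\ref{ex:graph} is in $\LS$ without nulls, but is $\PT$-complete when $A'$ may be null.

For key dependencies, nulls make no difference. Let $K_1,\dots,K_m$ be nonempty, pairwise incomparable subsets of $U$, called {\em keys}. Let $FD$ consist of all $K_i\to A$ with $A\notin K_i$, and let $Z=\bigcap_iK_i$.

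\begin{theorem}\label{th:keys}
If every key has at most one attribute outside $Z$, then the semantics is in $\LS$ on tables with arbitrary nulls. Otherwise truth and consistency are $\PT$-complete, already on null-free tables.
\end{theorem}
\begin{proof}
Suppose that a key $K$ has two attributes $A,A'$ outside $Z$. Then $m\geq2$, and no key is contained in $Z$. The sources are the attributes of $Z$. All other attributes form one class, with $\sh A=U$ and $J_A=Z$. Neither $K\setminus\{A\}$ nor $K\setminus\{A'\}$ contains a key. So $\kappa_{K\setminus\{A\}}$ and $\kappa_{K\setminus\{A'\}}$ witness a loop at $[A]$, and Theorem~\ref{th:main} applies.

Suppose now that there is no such key. If $m=1$, Proposition~\ref{prop:nulls}(3) applies. Otherwise $K_i=Z\cup\{A_i\}$ for every $i$. Join two rows if they are defined and equal on some key. We show that $\sigma_r(A)$ is the set of $A$-values in the component of $r$. This family satisfies $(*)$, since two components that meet on a key contain joined rows. It remains to see that every row receives all values of its component.

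Rows joined through $K_i$ have equal sets outside $A_i$, and nonempty sets on $A_i$. So the attributes with nonempty sets are the same throughout a component. If these include two of the $A_i$, then joined rows also meet on a second key, and have equal sets everywhere. If they include only one $A_i$, then all rows of the component have the same $A_i$-value from the start. If they include none, the component is a single row.
\end{proof}

Thus a table with the two keys $Id$ and $First\,Last$ already gives a $\PT$-complete problem.

\subsection{Hardness Caused by Nulls Alone}
Consider the following two sets of dependencies, in which $G,H,M,N$ are sources:
\[
FD_1=\{G\to B,\ GB\to C,\ H\to C,\ HC\to B,\ M\to B\},\qquad FD_2=FD_1\cup\{N\to C\}.
\]

\begin{theorem}\label{th:nulls}
On null-free tables, the semantics is in $\LS$ for both sets. On tables with nulls, truth and consistency are $\NL$-complete for $FD_1$ and $\PT$-complete for $FD_2$. For truth, both lower bounds hold on tables with no inconsistent tuple.
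\end{theorem}
\begin{proof}
A {\em $G$-group} is the set of rows with a given $G$-value, and likewise for the other sources. The rows of a $G$-group have equal $B$-sets, so they meet on $GB$ exactly when this set is nonempty. Similarly, the rows of an $H$-group meet on $HC$ exactly when their $C$-set is nonempty. Therefore:
\begin{itemize}
\item $B$-values spread within $G$-groups, $M$-groups, and $H$-groups with a nonempty $C$-set;
\item $C$-values spread within $H$-groups, $G$-groups with a nonempty $B$-set and, for $FD_2$, within $N$-groups.
\end{itemize}
Once we know which sets are nonempty, the semantics is given by undirected connectivity. This proves the claim on null-free tables.

\smallskip\noindent
{\bf Membership in $\NL$ for $FD_1$.} Write $c_0(r)$ if $r$, or a row of its $H$-group, has a $C$-value in $T$. Define predicates $\beta$ and $\varphi$ by the following rules. If $r.B$ is defined, then $\beta(r)$. The predicate $\beta$ spreads within $G$-groups and $M$-groups. If $\beta(r)$ and $c_0(r)$, then $\varphi(r)$. The predicate $\varphi$ spreads within $G$-groups and $H$-groups. If $\varphi(r)$, then $\beta(r)$. Each rule has at most one derived premise, so both predicates are in $\NL$.

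By induction, $\beta(r)$ implies $\sigma_r(B)\neq\emptyset$, and $\varphi(r)$ implies that both $\sigma_r(B)$ and $\sigma_r(C)$ are nonempty. Conversely, let $\chi=c_0\vee\varphi$. Then $\beta\wedge\chi$ implies $\varphi$, so the pair $(\beta,\chi)$ is closed under the two spreading rules above. Hence $\beta$ and $\chi$ say exactly which $B$-sets and $C$-sets are nonempty, and the semantics is in $\NL$.

\smallskip\noindent
{\bf Hardness for $FD_2$.} Take a Horn system whose goal $g$ is not a premise of any rule, and use its variables as $M$-values. For each axiom $i$, create a row with $M=i$ and $B=b$. For each rule $\gamma=(i,j\to k)$, create the following rows, where $\gamma'$ is a new constant and blanks are nulls.
\begin{center}{\footnotesize
\begin{tabular}{c|cccccc}
&$G$&$H$&$M$&$N$&$B$&$C$\\ \hline
1&$\gamma'$&&&&&$c$\\
2&$\gamma'$&&$i$&$\gamma$&&\\
3&$\gamma$&&&$\gamma$&&\\
4&$\gamma$&$\gamma$&$j$&&&\\
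5&&$\gamma$&$k$&&&
\end{tabular}}
\end{center}
If the $M$-groups of $i$ and $j$ hold $b$, then $c$ travels from row 1 to row 5, and row 5 receives $b$ from row 4. So the $M$-group of every derivable variable holds $b$.

Conversely, give $b$ to all rows with a derivable $M$-value, to row 1 if $i$ is derivable, and to row 3 if $j$ is derivable. Give $c$ to row 1, to rows 2 and 3 if $i$ is derivable, and to rows 4 and 5 if both $i$ and $j$ are derivable. This assignment is closed under the spreading rules. Hence the tuple $gb$ over $MB$ is true if and only if $g$ is derivable. No set has two elements, so no tuple is inconsistent.

Now add a row with $M=g$ and $B=b'$. If $g$ is derivable, then $b'$ is inconsistent. If not, $b'$ stays in the $M$-group of $g$, which does not hold $b$, and so $b'$ is consistent.

\smallskip\noindent
{\bf Hardness for $FD_1$.} Directed reachability is the case in which all rules have the form $j\to k$. Use only rows 3, 4 and 5, giving row 3 the $C$-value $c$ instead of an $N$-value. The argument above applies, with $i$ regarded as derivable.
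\end{proof}

So the dichotomy between $\LS$ and $\PT$-completeness cannot be extended to all sets of dependencies on tables with nulls, unless $\NL=\LS$ or $\NL=\PT$.

\section{Related Work}\label{sec:related}
The semantics, the m-Chase and the four kinds of answer are due to Laurent and Spyratos \cite{LS}, who build on partition semantics \cite{CKS}. They bound the cost of the m-Chase by $O(|T|^3\delta^2)$, where $\delta$ bounds the size of a set. Their later work \cite{LSstar} keeps this general bound, and obtains almost linear algorithms for star schemas under a restriction on selection conditions. Star schemas fall under Proposition~\ref{prop:nulls}(3). These results are upper bounds. For repairs under primary keys, Koutris and Wijsen \cite{KW} show that the tractable self-join-free conjunctive queries are in $\LS$. Theorem~\ref{th:main} shows that tractability without repairs can be of a more sequential kind.

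It has long been known that propagating equalities can be $\PT$-complete, as in congruence closure \cite{Kozen} and unification \cite{DKM}. Kanellakis and Revesz \cite{KR} identify parallelizable cases of congruence closure, and Afrati and Papadimitriou \cite{AP} classify a family of chain Datalog programs. Pooling values cell by cell also appears in entity resolution \cite{BCGI,FKLPS}. Our introductory example resembles jigsaw percolation \cite{BCDS}, in which clusters merge when they are adjacent in two graphs. These works do not classify sets of functional dependencies under the semantics of \cite{LS}.

The idea behind the feedback graph comes from lattice theory. A finite lattice is lower bounded exactly when its join-dependency relation is acyclic \cite{FJN}; see \cite{ANV} for a recent algorithmic account. If we allow only the distances $0$ and $2$ and replace $\sh A$ by $A^+$, then Definition~\ref{def:graph}, restricted to irreducible classes, gives the converse of that relation. The stages of Section~\ref{sec:upper} follow the layers of a lower bounded lattice. The distance $1$ is needed because meeting is not transitive, and Example~\ref{ex:graph} shows that it changes the outcome.

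\section{Concluding Remarks and Future Work}\label{sec:concl}
In this paper, we have shown that on null-free tables the m-Chase can either be replaced by at most $|U|$ connectivity computations, or is $\PT$-complete. The feedback graph tells which case holds, and it also governs the size of explanations. With nulls, the dichotomy survives for keys, while other dependencies give an $\NL$-complete problem.

Three questions remain open. The first is whether $\LS$, $\NL$-complete and $\PT$-complete are the only possibilities on tables with arbitrary nulls. The second is whether an $\NL$-complete case exists among the normalized sets of dependencies used in \cite{LSstar}; the set $FD_1$ is not normalized. The third is whether the lower bound of Theorem~\ref{th:main} holds for the max-strongly consistent answer. This answer requires a whole row to remain single-valued, whereas our probe protects only one cell.

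\appendix
\section{Proof of Lemma~\ref{lem:glue}}\label{app:glue}
Truncated path lengths are pseudometrics. We first show that distances within a part do not decrease.

Let $B\in S$. All port points of a piece lie in one block of that piece, and every hub is a single block. So nothing is gained by leaving a part and coming back.

Let $B\in\sh A\setminus S$. Crossing a piece from one port to the other costs $2$, so a path of length at most $1$ visits at most one hub. An excursion from this hub into a piece returns through the same port. It can be replaced by a step in the hub, because a port has the same type as its hub pair. After these replacements, an excursion from a piece into the hub can likewise be replaced by a step in the piece.

It remains to show that $d(u,v)$ is admissible when $u$ and $v$ lie in different parts. A step of length $0$ on one attribute of $[A]$ has length $0$ on all of $\sh A$. Hence, if $u$ and $v$ are tied on $A$ to points $u_1$ and $v_1$ of a common part, then $d(u,v)=d(u_1,v_1)|\sh A$, which is admissible.

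Otherwise $d(u,v)=2$ on $[A]$, since a path of length at most $1$ has at most one step of positive length. Say that a piece {\em touches} the hubs to which it is attached, and that a hub touches itself. Two different parts touch at most one common hub. Let $u_1=u$ if $u$ lies in a hub. If $u$ lies in a piece, let $u_1$ be one of its port points, attached to the common hub if there is one. Define $v_1$ in the same way, and put $q=d(u,u_1)\oplus d(v_1,v)$.

On $S$ we have $d(u,v)=q$. On $J_A\setminus S$, a path of length at most $1$ must go through a common hub, and that hub is a single block. So $d(u,v)=q|J_A$ if there is a common hub, and $d(u,v)=q|S$ if there is none. Both profiles are admissible.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:table}}\label{app:table}
{\bf Removing ties.} On a source, a tie is equivalent to a bound, by {\sf P2}. Consider a tie $d_B(u,v)=0$, where $B$ is not a source. Let $W_1,\dots,W_n$ consist of three consecutive {\em rounds}, each of which lists twice the left-hand side of every dependency for $B$. Replace the tie by a {\em chain} $u=v_0,v_1,\dots,v_n=v$, with new inner points, and with bounds on $W_j$ between $v_{j-1}$ and $v_j$. By {\sf P1}, every model of the chain satisfies the tie.

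Conversely, take a model that satisfies the tie. Give the $j$th step of the chain the profile $\kappa_{W_j}$, and take truncated shortest paths for each attribute. The steps of a round have $\oplus$-sum $0|\sh B$. The routes to be compared are the following:
\begin{itemize}
\item between two old points, the direct step and the routes through the whole chain;
\item between an old and a new point, the route through $u$ and the route through $v$;
\item between two new points, the route along the chain and the route through both $u$ and $v$.
\end{itemize}
In each case at most one route contains no complete round, because two points cut at most two of the three rounds. On $\sh B$ all these routes have the same length, since $u$, $v$ and the whole chain are tied there. Outside $\sh B$, a route containing a round has length at least $2$. So a single route gives the truncated distance for all attributes at once. Its profile is an $\oplus$-sum of admissible profiles, and is therefore admissible. For two old points the direct step is such a route, so the old distances are unchanged. A new point is tied on $C$ to an old point $s$ only if $u$ or $v$ is. We remove all ties in this way, one at a time.

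\smallskip\noindent
{\bf Building the table.} For each point $v$, old or new, define a row $r_v$ as follows. If $B$ is a source, then $r_v.B$ names the component of $v$ in the graph of the bounds on $B$. Otherwise $r_v.B$ is a constant private to $v$. For each bound $d_B(u,v)\leq1$ in which $B$ is not a source, take a new constant and add two {\em variant} rows, obtained from $r_u$ and $r_v$ by placing this constant under $B$. The construction uses logarithmic space.

A variant of $r_v$ agrees with $r_v$ outside $B$. In a model of $T$, the two rows are therefore tied on $B$, by {\sf P1}. Their profile is then at most $1$ everywhere, and so it is $0$ everywhere. It follows that the rows $r_v$ satisfy all the bounds, which proves item 1.

For item 2, extend the given model to the chains, and pull it back along the map that sends $r_v$ and its variants to $v$. Two rows with the same $B$-value come from the same point, from two points with a bound on $B$, or from one component of a source $B$. In each case their distance on $B$ is at most $1$.

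Finally, let $s$ and $C$ be as in the statement. As $s$ occurs in no constraint on $C$ and is not an end of any chain, the rows containing $r_s.C$ are exactly $r_s$ and its variants. If $s$ is tied on $C$ to no other old point, then it is tied on $C$ to no point of a chain either. This proves the last claims.\hfill$\Box$

\end{document}
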